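# How Many Independent Matrices Does a Sum-Product Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hanin showed that a random energy model governs $\log\|X\theta\|$, where $\theta$ is a fixed unit vector and $X$ is a normalized sum of $m$ products of $N$ Gaussian $n\times n$ matrices, with all $mN$ factors independent. We determine how far the number of independent matrices can be reduced. For any homogeneous expression of degree $N$ in $K$ Gaussian matrices, this log-norm fluctuates at least on the scale $N/(n\sqrt{2K})$. For the converse, let $n,m,N/n\to\infty$ and $2\le K\le n^2$. Draw the factors at random from a pool of $K$ matrices and give each product a random sign. Up to $o_{\mathbb P}(N/n)$, the log-norm is then the same free energy plus an asymptotically Gaussian drift of size $N/(n\sqrt{2(K-1)})$. No upper bound on $N$ or $m$ is needed. Thus two matrices already produce the freezing transition, and the law without drift holds to leading order exactly when $K\to\infty$. The same is true of the top singular value when $N\gg n\log n$.

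## 1 Introduction

We ask how much independence is needed in a sum of products of Gaussian matrices,
$$X=\frac1{\sqrt m}\sum_{i\le m}X_{iN}\cdots X_{i1}.\tag{1}$$
Each $X_{ij}$ is a Ginibre matrix, that is, an $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. Fix a unit vector $\theta$ and put
$$t=\frac Nn,\qquad \beta=\sqrt{\frac{2(N-1)}{n\log m}},\qquad Z=-\frac{(\beta-\sqrt2)_+^2}{4}\log m .$$
The quantity $Z$ is a recentered free energy of the random energy model (REM) of Derrida (1981), which freezes at $\beta=\sqrt2$.

Huang and Hanin (2026) take all the factors independent and let $n,N,m\to\infty$. For $\beta=\Omega(1)$, $\log m=o(N^{1/3})$ and $N=o(n^3)$, they prove
$$\log\|X\theta\|=Z+O_{\mathbb P}\big(\beta(\log m)^{3/4}\big).\tag{2}$$
For $\beta=o(1)$ and $N=o(n^2)$, they prove that $\|X\theta\|\to1$ in probability. Passing from $\log\|X\theta\|$ to the logarithm of the top singular value $s_1(X)$ adds an error $O_{\mathbb P}(\log n)$.

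Their model uses $mN$ independent matrices. We show that, at fixed $\beta$, the number needed for (2) is of order $\sqrt{\log m}$. The lower bound is elementary and covers every way of reusing matrices. Let $G_1,\dots,G_K$ be independent Ginibre matrices, which we call the *pool*.

**Theorem 1 (Lower bound for all constructions).** *Let $F\ge0$ be a measurable function of the pool, and possibly of further independent randomness. Suppose $F(cG_1,\dots,cG_K)=c^NF(G_1,\dots,G_K)$ for all $c>0$. Then, for every $z\in\mathbb R$ and $\Delta>0$,*
$$\mathbb P\big(|\log F-z|\le\Delta\big)\le\frac2{\sqrt\pi}\,\frac{\sqrt K\,\Delta}{t}.$$

This applies to $\|X\theta\|$ and $s_1(X)$ for any linear combination $X$ of products of $N$ pool matrices or their transposes, chosen independently of the pool.

Our main result is a construction that reaches this scale with $K-1$ in place of $K$. For a word $w=a_1\cdots a_N$ in the letters $1,\dots,K$, write $G_w=G_{a_N}\cdots G_{a_1}$. From now on,
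$$X=\frac1{\sqrt m}\sum_{i\le m}\sigma_iG_{w_i},\tag{3}$$
where the $w_i$ are uniform words of length $N$ and the $\sigma_i$ are uniform signs, independent of each other and of the pool. This matrix has the form (1). Let $\rho$ be the spectral radius of the map
$$\Psi(A)=\frac1K\sum_{a\le K}G_a^\top AG_a$$
on symmetric matrices, and set $\xi=n\log\rho$.

**Theorem 2 (Sum-products from a pool).** *Let $n,m\to\infty$, with $N\ge n$ and $2\le K\le n^2$ depending arbitrarily on $n$. Then $\sqrt{(K-1)/2}\;\xi\Rightarrow\mathcal N(0,1)$, and the following hold for the matrix (3).*

*(i) If $\limsup\beta<\sqrt2$, then $\log\|X\theta\|=\frac12t\xi+o_{\mathbb P}(1)$.*

*(ii) With no condition on $\beta$,*
$$\log\|X\theta\|=Z+\tfrac12t\xi+O_{\mathbb P}\big(\sqrt t+n^{-1/5}t\big).$$

*(iii) $0\le\log s_1(X)-\log\|X\theta\|\le\frac12\log n+O_{\mathbb P}(1)$.*

**Remark (Range of validity).** No upper bound on $N$ or $m$ is imposed. Unlike Huang and Hanin, we do not give explicit failure probabilities, and for very large $\beta$ our error can exceed the one in (2). The condition $K\ge2$ is needed: for $K=1$, the matrix (3) is $G_1^N$ times an asymptotically standard Gaussian scalar, so there is no transition in $m$.

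**Corollary 3 (The number of matrices needed).** *In the setting of Theorem 2, suppose $t\to\infty$.*

*(i) $\log\|X\theta\|=Z+o_{\mathbb P}(t)$ if and only if $K\to\infty$. When $t\gg\log n$, the same holds for $\log s_1(X)$.*

*(ii) If $\beta=\Theta(1)$ and $\log m=O(n^{4/5})$, then (2) holds if and only if $K=\Omega(\sqrt{\log m})$.*

*(iii) If $\limsup\beta<\sqrt2$, then $\|X\theta\|\to1$ in probability if and only if $K\gg t^2$.*

*(iv) If $K=o(\min\{t,n^{2/5}\})$, then $\sqrt{2(K-1)}\,(\log\|X\theta\|-Z)/t\Rightarrow\mathcal N(0,1)$.*

*The conditions on $K$ in (i)–(iii) remain necessary when $\|X\theta\|$ is replaced by any $F$ from Theorem 1.*

For $\beta=\Theta(1)$, the hypothesis $\log m=o(N^{1/3})$ forces $\log m=o(\sqrt n)$. So part (ii) covers the whole range of (2) at such temperatures. Part (iv), with $K\to\infty$ slowly, shows that the constant $2/\sqrt\pi$ in Theorem 1 cannot be lowered.

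For a pool of fixed size and $t\to\infty$, the two phases look as follows.

**High temperature regime with $\limsup\beta<\sqrt2$.** Here $Z=0$ and only the drift remains. The norm $\|X\theta\|$ is exponentially large or exponentially small in $t$, each with probability tending to $1/2$. Increasing $m$ cannot compensate for a small pool.

**Low temperature regime with $\beta\to\beta_0\in(\sqrt2,\infty]$.** Here
$$\frac1t\log\|X\theta\|\ \Rightarrow\ \mathcal N\Big(-\frac12\Big(1-\frac{\sqrt2}{\beta_0}\Big)^2,\ \frac1{2(K-1)}\Big).$$
The drift does not depend on $m$, and dividing each $G_a$ by $\sqrt\rho$ removes it. To leading order, this one scalar is the only difference between two independent matrices and $mN$ of them.

Freezing is caused by rare words, so the proof needs large deviations for a single product at unlimited depth. These also determine the growth rates of the pool. Let $\mathbf E$ average over a uniform word $w$ of length $N$ with the pool fixed. By submultiplicativity, the limits
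$$\Lambda(s)=\lim_{N\to\infty}\frac1N\log\mathbf E\|G_w\|^{2s},\qquad \lambda=\lim_{N\to\infty}\frac1N\mathbf E\log\|G_w\|$$
exist at each fixed $n$.

**Theorem 4 (Lyapunov exponents of a pool).** *Let $2\le K\le n^2$. With probability tending to one as $n\to\infty$, uniformly in $s\in(0,2]$,*
$$n\Lambda(s)=s\xi+s(s-1)+O(sn^{-2/5}),\qquad 2n\lambda=\xi-1+O(n^{-2/5}).$$

For example, a pair of large Ginibre matrices has $\lambda<0$ with probability tending to $\mathbb P(\mathcal N(0,2)<1)\approx0.76$.

**Related works.** The closest result is that of Huang and Hanin (2026). Several other lines of work are relevant.

- For independent factors, Cohen and Newman (1984) computed the Lyapunov exponent, which is $-1/(2n)+O(n^{-2})$. Hanin and Nica (2020) and Hanin and Paouris (2021) let depth and width grow together. In these models each factor is independent of the vector on which it acts. That fails for a pool.
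- Dubach and Peled (2021) prove central limit theorems for traces of words of fixed length. Our Lemma 14 adapts their count of spherical pairings. Seleznova and Dörnemann (2026) study growing powers of one complex Ginibre matrix.
- Lancien and Pérez-García (2022) prove a spectral gap of at least $1-C/\sqrt K$ for the complex analogue of $\Psi$. Bordenave and Collins (2024) treat tensor powers of Haar matrices. Proposition 6 gives a weaker form of mixing for all fixed even tensor powers of Ginibre matrices, down to $K=2$.
- The martingale of Section 2 is familiar from quantum trajectories, where limit theorems are known in fixed dimension (Benoist, Hautecoeur and Pellegrini, 2024).
- Random sampling of configurations is known to produce REM behavior in spin systems (Ben Arous, Gayrard and Kuptsov, 2008; Concetti and Franchini, 2026).

**Proof techniques.** We average over the pool only for words of polylogarithmic length. There, Wick's formula gives the law of $\xi$ and the variance of one step. The main new step is a cancellation in an exterior square, which transfers moment ratios from one starting vector to *all* starting vectors, including those that depend on the pool. This allows the estimates to be iterated indefinitely. To bound the surviving pairings, we average over random words as in Broder and Shamir (1987) and count by branching points as in Feldheim and Sodin (2010). The free energy then follows from the classical fractional moment and tilting arguments.

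**Organization.** Section 2 states three estimates for short words and builds a martingale from them. Section 3 computes the moments of a long product. Sections 4 and 5 prove the three estimates, and Section 6 proves the results above.

## 2 Reduction to a martingale

We write $\mathbf P,\mathbf E$ for probability and expectation with the pool fixed, and $\|\cdot\|_p$ for the norm of $L^p(\mathbf P)$. Uniform words are initial segments of an i.i.d. sequence $a_1,a_2,\dots$, with filtration $\mathcal F_j$. Simultaneous orthogonal conjugation preserves both the law of the pool and the value of $\rho$, so we may take $\theta=e_1$.

For a function $U$ of the pool, $U\prec u$ means that $\mathbb P(|U|>n^cu)\to0$ for every $c>0$. We call $U$ *negligible* if $U\prec n^{-A}$ for every $A$. Constants may depend on fixed orders of moments, but not on $n,N,m,K$. Throughout, $n$ is large and $2\le K\le n^2$. Set
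$$\ell=\lceil\log^2n\rceil,\qquad H_j=\Psi^j(I),\qquad S_j=\operatorname{Tr}H_j,\qquad Q_w=\|G_w\theta\|^2.$$
Thus $H_j=\mathbf E\,G_w^\top G_w$ for $|w|=j$.

**Proposition 5 (Short words).** *Let $w$ be a uniform word of deterministic length in $[1,3\ell]$, and fix $p\ge1$.*

*(i) $\mathbf E\|G_w\|^p\prec1$ and $\|Q_w-1\|_p\prec n^{-1/2}$.*

*(ii) $S_\ell-n\prec1$ and $\sqrt{(K-1)/2}\,(S_{\ell+1}-S_\ell)\Rightarrow\mathcal N(0,1)$.*

*(iii) If $|w|=2\ell+1$ and $W=\mathbf E[Q_w|\mathcal F_{\ell+1}]-\mathbf E[Q_w|\mathcal F_\ell]$, then $\mathbf EW^2-2/n\prec n^{-3/2}$.*

**Proposition 6 (Loss of memory).** *Fix an even $p$, and let $\mathcal Tf(x)=\mathbf Ef(G_wx)$ with $|w|=\ell$. Then*
$$\sup\big|\mathcal Tf(x)\,\mathcal Tg(y)-\mathcal Tf(y)\,\mathcal Tg(x)\big|$$
*is negligible. The supremum is over unit vectors $x,y$ and homogeneous polynomials $f,g$ of degree $p$ that are bounded by $1$ on the unit sphere.*

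**Proposition 7 (Non-degeneracy).** $\|H_\ell^{-1}\|\prec1$.

We first locate the leading eigenvector of $\Psi$.

**Lemma 8.** *There is $H\succeq0$ with $\Psi(H)=\rho H$ such that $\|H-H_\ell\|$ is negligible. Moreover, $\sqrt{(K-1)/2}\;\xi\Rightarrow\mathcal N(0,1)$.*

*Proof.* A linear map preserving the positive semidefinite cone has an eigenvector in that cone for its spectral radius (Berman and Plemmons, 1994, Chapter 1). Take such an $H'$ with $\|H'\|=1$, and a unit vector $y$ with $y^\top H'y=1$. Apply Proposition 6 to $f(x)=x^\top H'x$ and $g(x)=\|x\|^2$. It shows that $\rho^\ell\|H-H_\ell\|$ is negligible, where $H=(y^\top H_\ell y)H'$. Iterating $\Psi^\ell(I)\succeq\lambda_{\min}(H_\ell)I$ gives $\rho^\ell\ge\lambda_{\min}(H_\ell)$. The first claim now follows from Proposition 7.

Both $\rho$ and the norm of $\Psi$ are at most $\|\Psi(I)\|\prec1$. Hence $S_{\ell+1}-\rho S_\ell$ is negligible. Up to a negligible error, therefore,
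$$n(\rho-1)=\frac n{S_\ell}(S_{\ell+1}-S_\ell).$$
Proposition 5(ii) and $K\le n^2$ give the second claim. ∎

For a starting vector $x\neq0$, define
$$x_j=\rho^{-j/2}G_{a_j}\cdots G_{a_1}x,\qquad M_j=x_j^\top Hx_j,$$
$$D_j=M_{j+1}-M_j,\qquad B_j=\|x_j\|^2-M_j.$$
Under $\mathbf P$, the sequence $(x_j)$ is a Markov chain and $(M_j)$ is a martingale. For the rest of this section and the next, fix
$$\epsilon=1/120,\qquad p=30/\epsilon,\qquad\gamma=n^{-1/2+\epsilon}.$$

**Lemma 9 (Estimates uniform in the starting vector).** *With probability tending to one, the pool has the following properties. First, $n^{-\epsilon}I\preceq H\preceq n^\epsilon I$. Second, $\|M_\ell-1\|_p\le\gamma$ when $x=\theta$. Third, for every $x\ne0$,*
$$\|M_\ell\|_p\le n^\epsilon M_0,\qquad \max\{\|D_\ell\|_p,\|B_\ell\|_p\}\le\gamma\|M_\ell\|_p,\tag{4}$$
$$\Big|\frac n2\mathbf ED_\ell^2-\mathbf EM_\ell^2\Big|\le\gamma\,\mathbf EM_\ell^2,\tag{5}$$
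$$n^{-11}\le M_1/M_0\le n^2,\qquad\|\mathbf E\,x_\ell x_\ell^\top\|\le n^{-1/2}\,\mathbf E\|x_\ell\|^2.\tag{6}$$

*Proof.* Lemma 8 and Propositions 5(i) and 7 give $\|H\|\prec1$, $\|H^{-1}\|\prec1$ and $\rho^\ell-1\prec1/n$. With Proposition 5(i), this proves the bounds on $H$ and the first inequality in (4).

Take $x=\theta$ and $|w|=2\ell+1$. Up to errors negligible in $L^p(\mathbf P)$,
$$M_{\ell+1}=\rho^{-\ell-1}\mathbf E[Q_w|\mathcal F_{\ell+1}],\qquad D_\ell=\rho^{-\ell-1}W.$$
Also $\|x_\ell\|^2=\rho^{-\ell}Q_{a_1\cdots a_\ell}$. By Proposition 5, each of
$$\|M_\ell-1\|_p,\qquad\|D_\ell\|_p,\qquad\|B_\ell\|_p,\qquad\tfrac n2\mathbf ED_\ell^2-1$$
is $\prec n^{-1/2}$.

Now let $x$ be any unit vector. The ratio $\mathbf ED_\ell^p/\mathbf EM_\ell^p$ equals $\mathcal Tf(x)/\mathcal Tg(x)$, where
$$f(y)=\frac1K\sum_a\big(\rho^{-1}y^\top G_a^\top HG_ay-y^\top Hy\big)^p,\qquad g(y)=(y^\top Hy)^p.$$
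These polynomials are homogeneous of degree $2p$. With high probability they are bounded by $n^C$ on the sphere, and $\mathcal Tg(x)\ge(\rho^\ell x^\top Hx)^p\ge1/n$ for all unit $x$. By Proposition 6, the ratio differs from its value at $\theta$ by a negligible amount, uniformly in $x$. The same argument applies to $\mathbf EB_\ell^p/\mathbf EM_\ell^p$ and $\mathbf ED_\ell^2/\mathbf EM_\ell^2$. This proves (4) and (5).

The martingale property gives $M_1\le KM_0$. The distance from a row of $G_a$ to the span of the other rows is the modulus of an $\mathcal N(0,1/n)$ variable, and $\|G_a^{-1}\|_F^2$ is the sum of the inverse squares of these distances. Hence $\mathbb P(\|G_a^{-1}\|>n^5)\le n^{-3}$. A union bound over $a$ gives $M_1\ge n^{-11}M_0$.

Finally, apply Proposition 6 to $f(y)=\langle e,y\rangle^2$ and $g(y)=\|y\|^2$, where $e$ is a unit vector, and sum over $y=e_1,\dots,e_n$. For $|w|=\ell$, up to a uniformly negligible error,
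$$S_\ell\,\mathcal Tf(x)=\mathbf E\|G_w^\top e\|^2\;\mathcal Tg(x).$$
Propositions 5 and 7 now give the last inequality in (6). ∎

## 3 Moments of a long product

In this section we fix a pool with the properties in Lemma 9. All estimates are uniform over such pools. Put
$$R=\lceil n^{3\epsilon}\rceil,\qquad L=R\ell,\qquad J=L+\ell,\qquad\eta=n^{-1/2+4\epsilon},\qquad U_j=D_j/M_j.$$
The bounds (4) do not directly control the relative increment $U_j$ when $M_j$ is small. The next lemma shows that waiting $J$ steps is enough.

**Lemma 10.** *For every $x\ne0$, we have $\|M_j\|_p\le2n^\epsilon M_0$ for $j\le J$. Moreover, the event*
$$\mathcal S=\big\{|M_J-M_L|+|D_J|+|B_J|\le\eta M_L\big\}$$
*has $\mathbf P(\mathcal S)\ge1-n^{-28}$.*

*Proof.* Applying (4) from time $j-\ell$ gives
$$\max\{\|D_j\|_p,\|B_j\|_p\}\le\gamma\|M_j\|_p\qquad(j\ge\ell).\tag{7}$$
Thus $\|M_{j+1}\|_p\le(1+\gamma)\|M_j\|_p$ for $j\ge\ell$. Since $J\gamma\to0$, the first claim follows.

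Let $\tau=n^{-1/2+3\epsilon}$. Restart the chain at time $i\ell$, where $0\le i<R$. For $(i+1)\ell\le j\le J$, Markov's inequality gives
$$\mathbf P\big(\max\{|D_j|,|B_j|\}>\tau M_{i\ell}\big)\le2(2n^{-\epsilon})^p=O(n^{-30}).$$
There are at most $n$ such pairs $(i,j)$. Discard all these events.

By (4) and the Paley–Zygmund inequality,
$$\mathbf P\big(M_{(i+1)\ell}\ge M_{i\ell}/2\,\big|\,\mathcal F_{i\ell}\big)\ge n^{-2\epsilon}/4.$$
So, outside an event of probability $\exp(-n^\epsilon/4)$, some $i<R$ has $M_{(i+1)\ell}\ge M_{i\ell}/2$. For this $i$, we get $M_L\ge(\frac12-L\tau)M_{i\ell}\ge M_{i\ell}/4$. Consequently,
$$|M_J-M_L|+|D_J|+|B_J|\le4(\ell+2)\tau M_L\le\eta M_L.\qquad∎$$

Let $\phi_s(u)=((1+u)^s-1)/s$ for $s>0$, and $\phi_0(u)=\log(1+u)$.

**Lemma 11.** *Uniformly in $x\ne0$ and $s\in[0,2]$,*
$$\mathbf E[M_J^s\phi_s(U_J)]=\Big(\frac{s-1}n+O(n^{-7/5})\Big)\mathbf EM_J^s,\tag{8}$$
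$$\mathbf E\|x_J\|^{2s}=(1+O(\eta))\,\mathbf EM_J^s.\tag{9}$$
*Also, $\mathbf EU_J^2=O(1/n)$ and $\mathbf E(\phi_0(U_J)-U_J)^2=O(\eta^4)$.*

*Proof.* Normalize $M_0=1$. Lemma 10 and the Paley–Zygmund inequality give $\mathbf EM_J^s\ge cn^{-2\epsilon}$.

By (6), $|U_J|\le n^2$ and $|\phi_s(U_J)|\le n^4$. By (4), $\mathbf E[M_J^4+D_J^4|\mathcal F_L]\le2n^{4\epsilon}M_L^4$. Together with $\|x_J\|^2\le n^\epsilon M_J$ and Lemma 10, these bounds show that every integrand in the statement and below has $L^2$ norm $O(n^5)$. Restricting an expectation to $\mathcal S$ therefore changes it by $O(n^{-9})$.

On $\mathcal S$, we have $U_J=O(\eta)$, and both $M_J/M_L$ and $\|x_J\|^2/M_J$ are $1+O(\eta)$. This gives (9) and the last claim. Next,
$$\mathbf E[M_J^sU_J^2]\approx\mathbf E[M_L^{s-2}D_J^2]\approx\frac2n\mathbf E[M_L^{s-2}M_J^2]\approx\frac2n\mathbf EM_J^s,$$
where $\approx$ allows a factor $1+O(\eta)$ and an additive error $O(n^{-9})$. The middle step is (5), applied from time $L$. The case $s=0$ bounds $\mathbf EU_J^2$.

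Finally, $\mathbf E[M_J^sU_J]=0$, while on $\mathcal S$,
$$\phi_s(U_J)-U_J=\tfrac{s-1}2U_J^2+O(\eta^3).$$
Since $\eta^3=n^{-7/5}$, we obtain (8). ∎

These estimates hold for every starting vector, so they also hold at any time $j\ge J$, conditionally on $\mathcal F_{j-J}$. In particular,
$$\mathbf EM_{j+1}^s=\Big(1+\frac{s(s-1)}n+O(sn^{-7/5})\Big)\mathbf EM_j^s\qquad(j\ge J).\tag{10}$$

**Proposition 12 (One long product).** *Let $N\ge n$ and $x=\theta$. Put $v=x_N$, $Y=\|v\|^2$ and $\delta=n^{-2/5}$.*

*(i) Uniformly in $s\in[0,2]$, $\log\mathbf EY^s=s(s-1)t+O(s\delta t)+o(1)$.*

*(ii) For $b\ge1$, $\mathbf P\big(|\log Y+t|>b(\sqrt t+\delta t)\big)\le Cb^{-2}+o(1)$.*

*(iii) $\mathbf EY=1+o(1)$ and $\|\mathbf E\,vv^\top\|\le2n^{-1/2}$.*

*Proof.* Lemma 9 gives $M_0=\mathbf EM_\ell=1+o(1)$. By (7) and Lemma 10,
$$\|M_J-1\|_2\le\gamma+2J\gamma n^\epsilon M_0=o(1).$$
Hence $\mathbf EM_J^s=1+o(1)$ uniformly in $s$. Iterating (10) and applying (9) at time $N$ proves (i). Part (iii) follows from $\mathbf EM_N=M_0$, from (9), and from (6) applied from time $N-\ell$.

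For (ii), put $V_j=\phi_0(U_j)-U_j$, so that
$$\log(M_N/M_J)=\sum_{j=J}^{N-1}(U_j+V_j).$$
The $U_j$ are martingale differences, so their sum has second moment $O(t)$. By (8),
$$\mathbf E[V_j|\mathcal F_{j-J}]=-1/n+O(n^{-7/5}).$$
The variables $V_j-\mathbf E[V_j|\mathcal F_{j-J}]$ are orthogonal when their indices differ by more than $J$. Their sum therefore has second moment $O(NJ\eta^4)=O(t)$. Altogether,
$$\|\log(M_N/M_J)+t\|_2=O(\sqrt t+\delta t).$$
Both $M_J$ and $Y/M_N$ tend to $1$ in probability, the latter by Lemma 10. Chebyshev's inequality finishes the proof. ∎

## 4 Proof of Proposition 5: Short words

### 4.1 Counting pairings

Draw a word of length $k$ as a directed path with $k$ edges labelled by its letters. Consider a fixed number $P$ of such paths, with lengths in $[1,3\ell]$ and total length $2h$. A pairing $\pi$ of the edges glues paired edges head to head and tail to tail. This divides the nodes into classes. Let $c(\pi)$ count the classes containing no endpoint of a path. Wick's formula reads
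$$\mathbb E\prod_{\alpha\le P}(G_{w_\alpha})_{i_\alpha j_\alpha}=\sum_\pi n^{c(\pi)-h},\tag{11}$$
where $\pi$ must pair equal letters and glue only endpoints with equal indices.

Call an interior node *regular* if the partners of its incoming and outgoing edges are consecutive edges of a path, in that order. Let $r(\pi)$ count the other interior nodes. They cut the paths into $P+r(\pi)$ *segments*, each paired with a run of consecutive edges.

**Lemma 13.** *We have $c(\pi)-h\le-r(\pi)/4$. For each fixed $r_0$, at most $\ell^C$ pairings have $r(\pi)<r_0$, and*
$$\sum_{r(\pi)\ge r_0}n^{-r(\pi)/4}\le\ell^Cn^{-r_0/4}.$$

*Proof.* On a class without endpoints, gluing heads defines an involution without fixed points. The class thus has even size. It has size two exactly when its nodes are regular. Hence $c(\pi)\le(2h-r)/2+r/4$, where $r=r(\pi)$.

A pairing is determined by its irregular nodes and by the partner of the first edge of each segment. So at most $(3P\ell)^{P+2r}$ pairings have $r(\pi)=r$. Summing a geometric series completes the proof. ∎

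Let $T_w=\|G_w\|_F^2$. Let $\operatorname{sub}(w,w')$ count the pairs of nonempty intervals of positions on which $w$ and $w'$ spell the same word. Let $\operatorname{pre}(w,w')$ be the length of their longest common prefix. We write $\operatorname{cum}$ for a joint cumulant.

**Lemma 14.** *For fixed $k\ge2$, uniformly over words with lengths in $[1,3\ell]$,*
$$\mathbb E\operatorname{Tr}(G_w^\top G_w)^k=O(\ell^Cn),\qquad\mathbb ET_w=n\,\mathbb EQ_w=n+O(\ell^C/n),$$
$$\operatorname{Cov}(T_w,T_{w'})=2\operatorname{sub}(w,w')+O(\ell^C/n),$$
$$\operatorname{Cov}(Q_w,Q_{w'})=\tfrac2n\operatorname{pre}(w,w')+O(\ell^C/n^2),$$
$$\operatorname{cum}(T_{w_1},\dots,T_{w_k})=O(\ell^Cn^{2-k}),\qquad\operatorname{cum}(Q_{w_1},\dots,Q_{w_k})=O(\ell^Cn^{1-k}).$$

*Proof.* Each trace corresponds to a polygon. For $T_w$, it consists of two copies of the path $w$ joined at both ends. A joint cumulant of $j$ traces is the sum of $n^{V-h}$ over the letter-matching pairings that connect the $j$ polygons. Here $V$ is the number of vertices of the glued surface.

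Euler's formula gives $V-h\le2-j$, and clearly $V\le c(\pi)+2P$. By Lemma 13 with $r_0$ large, the pairings with $V-h\le b$ contribute $O(\ell^Cn^b)$, for any fixed $b$. For $Q_w$, the initial corner carries the fixed index $1$. The weight becomes $n^{V-V_0-h}$, where $V_0\ge1$ counts the vertices containing initial corners. This proves the first bound and both cumulant bounds. Symmetry gives $\mathbb ET_w=n\mathbb EQ_w$.

It remains to list the connected pairings of one or two $T$-polygons with $V\ge h$. A vertex made of a single corner arises only when the two sides at an initial or terminal corner are paired together. Deleting those sides removes the first or last letter of the word and preserves $V-h$. Repeat this as long as possible.

If a single polygon is reduced to two sides, then $\pi$ paired the two copies of $w$ edge by edge. This pairing has weight $n$. In every other case, we reach a gluing in which each vertex has at least two corners, so $V\le h$. Equality forces the glued graph to be a cycle, which each polygon follows without backtracking.

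A single polygon would have to go around this cycle twice. Its boundary consists of $a$ forward sides followed by $a$ backward sides, for some $a\ge1$. That pattern is not invariant under rotation by $a$, so this case is impossible. This proves the formula for $\mathbb ET_w$.

Two polygons each go around the cycle once. They are then glued by one of the two isomorphisms that preserve the directions of sides. The letters match exactly when the two remaining subwords agree. This gives $2\operatorname{sub}(w,w')$ pairings. Among them, $V_0=1$ exactly when neither initial corner was deleted, which gives $2\operatorname{pre}(w,w')$ pairings. ∎

### 4.2 Proof body of Proposition 5

(i) For every fixed $k\ge\max\{2,p/2\}$, Lemma 14 gives
$$\mathbb E\|G_w\|^p\le(\ell^Cn)^{p/(2k)}.\tag{12}$$
For even $p$, the moment–cumulant formula gives $\mathbb E(Q_w-1)^p=O(\ell^Cn^{-p/2})$. Average over $w$ and apply Markov's inequality.

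(ii) Lemma 14 gives $\mathbb E(S_\ell-n)^2=O(\ell^C)$. For the limit law we must track the dependence on $K$. We have $\mathbb ET_w=n$ unless $w$ repeats a letter, which has probability $O(\ell^2/K)$. A joint cumulant of $k$ traces vanishes unless the words are connected through shared letters. For independent uniform words, this has probability $O(\ell^CK^{1-k})$. For independent words of lengths $j$ and $j'$,
$$\mathbf E\operatorname{sub}(w,w')=\sum_{a\ge1}(j-a+1)_+(j'-a+1)_+K^{-a}.$$
It follows that $S_{\ell+1}-S_\ell$ has mean $O(\ell^C/(nK))$ and variance
$$2\sum_{a=1}^{\ell+1}K^{-a}+O\Big(\frac{\ell^C}{nK}\Big)=\frac{2+o(1)}{K-1}.$$
Its $k$th cumulant, for $k\ge3$, is $O(\ell^Cn^{2-k}K^{1-k})=o(K^{-k/2})$. This proves the Gaussian limit.

(iii) Let $W_u$ be the value of $W$ when the first $\ell+1$ letters form the word $u$. It is a linear combination of the $Q_w$ whose coefficients have sum zero and absolute sum at most two. Thus $\mathbb EW_u=O(\ell^C/n^2)$.

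Suppose two words of length $2\ell+1$ share their first $j$ letters and are otherwise independent. Their expected common prefix length is $j+\sum_{i=1}^{2\ell+1-j}K^{-i}$. Subtracting the case $j=\ell$ from the case $j=\ell+1$ and using Lemma 14, we find
$$\mathbb E\,\mathbf EW^2=\frac2n(1-K^{-\ell-1})+O(\ell^C/n^2).$$

If $u$ and $u'$ differ within their first $\ell$ letters, then $\operatorname{pre}(w,w')$ is constant over the words contributing to $W_u$ and $W_{u'}$. Hence $\operatorname{Cov}(W_u,W_{u'})=O(\ell^C/n^2)$. The moment–cumulant formula then gives $\operatorname{Cov}(W_u^2,W_{u'}^2)=O(\ell^C/n^3)$. The remaining pairs form a proportion $K^{-\ell}$ and have bounded covariance. Therefore $\operatorname{Var}(\mathbf EW^2)=O(\ell^C/n^3)$, and Chebyshev's inequality applies. ∎

## 5 Proofs of Propositions 6 and 7: Arbitrary starting vectors

### 5.1 Proof of Proposition 6

On $(\mathbb R^n)^{\otimes p}$, define
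$$\mathcal A=\frac1K\sum_aG_a^{\otimes p},\qquad\bar{\mathcal A}=\mathbb E\mathcal A.$$
Both preserve the space $\mathrm{Sym}$ of symmetric tensors. Since $\bar{\mathcal A}x^{\otimes p}=\|x\|^p\bar{\mathcal A}\theta^{\otimes p}$, the restriction of $\bar{\mathcal A}$ to $\mathrm{Sym}$ has rank one. Let $\mathcal W$ be the antisymmetric part of $\mathrm{Sym}\otimes\mathrm{Sym}$. Then $\mathcal A\otimes\mathcal A$ preserves $\mathcal W$, and $\bar{\mathcal A}\otimes\bar{\mathcal A}$ vanishes on it.

By polarization, $f$ and $g$ are represented by tensors of norm at most $n^C$. The difference in the proposition equals
$$\big\langle f\otimes g,\ (\mathcal A^\ell\otimes\mathcal A^\ell)(x^{\otimes p}\otimes y^{\otimes p}-y^{\otimes p}\otimes x^{\otimes p})\big\rangle.$$
It is therefore enough to show that the restriction of $\mathcal A^\ell\otimes\mathcal A^\ell$ to $\mathcal W$ has negligible Frobenius norm.

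Put $\mathcal B=\mathcal A^{\otimes4}$ and $\bar{\mathcal B}=\bar{\mathcal A}^{\otimes4}$. For $z\in\mathcal W$, the number $\|(\mathcal A^\ell\otimes\mathcal A^\ell)z\|^2$ is a sum of entries of the tensor
$$\mathcal B^\ell(z\otimes z)=(\mathcal B-\bar{\mathcal B})^\ell(z\otimes z).$$
Summing over an orthonormal basis of $\mathcal W$ reduces the problem to the following claim: for every $A$, all entries of $\mathbb E[(\mathcal B-\bar{\mathcal B})^\ell]$ are $O(n^{-A})$.

An entry of $\mathbb E\mathcal B^\ell$ is an average of (11) over four independent uniform words of length $\ell$, each placed on $p$ paths. Each edge has a *site* $(b,j)$, where $b\le4$ identifies its word and $j\le\ell$ is its *level*. Each pairing compatible with the endpoint indices has weight
$$n^{c(\pi)-h}\;\mathbf P(\pi\text{ pairs equal letters}).$$
Call a level *clean* if every edge at that level is paired within its own site.

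Replacing the $j$th factor $\mathcal B$ by $\bar{\mathcal B}$ amounts to using a fresh Ginibre matrix at each site of level $j$. This restricts the sum to pairings for which level $j$ is clean, and it does not change their weights. By inclusion–exclusion, an entry of $\mathbb E[(\mathcal B-\bar{\mathcal B})^\ell]$ is the sum over pairings with **no clean level**.

By Lemma 13, those with $r(\pi)\ge r_0$ contribute at most $\ell^Cn^{-r_0/4}$. Consider one of the at most $\ell^C$ others. In each segment, either all edges are paired within their sites or none is. Since no level is clean, some segment of the second kind has length $k\ge\ell/(4p+r_0)$.

The letters at sites $(b,j+i)$ and $(b',j'+i)$ must then agree for $1\le i\le k$, with $(b,j)\ne(b',j')$. These $k$ constraints form a forest on the sites, so they hold with probability $K^{-k}$. Each entry is thus at most
$$\ell^Cn^{-r_0/4}+\ell^C2^{-\ell/(4p+r_0)}.$$
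Since $r_0$ is arbitrary and $\ell\ge\log^2n$, the claim follows. ∎

### 5.2 Proof of Proposition 7

We prove a small-ball estimate for a thin tree of words and then use a net. Let $k=\lceil\log_2\ell\rceil$ and $q=2^k$. Given a word $w$ of length $\ell$, form $q$ words by adding $0$ or $1$, modulo $K$, to each of its first $k$ letters. Let $A_w$ be the average of $G_u^\top G_u$ over these words $u$. Then $H_\ell=\mathbf EA_w$.

Fix $w$ and a unit vector $x$. List the prefixes of the $q$ words as $u_0=\varnothing,u_1,\dots$, by length and then lexicographically. There are at most $1+2\ell^2$ of them. Let $y_i=G_{u_i}x$, let $(z_i)$ be the Gram–Schmidt orthonormalization of $(y_i)$, and put $d_i=\langle y_i,z_i\rangle$.

We use successive Gaussian conditioning, as in Bolthausen (2014). Reveal the vectors $G_az_j$ in lexicographic order of $(j,a)$. Each $z_j$ is known before it is used and is orthogonal to its predecessors. So each revealed vector is conditionally $\mathcal N(0,I/n)$. If $u_i=u_ja$, then
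$$y_i=G_a(y_j-d_jz_j)+d_jG_az_j.$$
The first term and $y_0,\dots,y_{i-1}$ are known before $G_az_j$ is revealed. Put $\zeta_i=d_i^2/d_j^2$. Conditionally, $n\zeta_i$ is a noncentral chi-squared variable with $n-i$ degrees of freedom, so it stochastically dominates $\chi^2_{n-i}$.

For $i\ge1$, let $f_i=2^{-\min\{|u_i|,k\}}$ be the fraction of the $q$ words with prefix $u_i$. Then $1/(2\ell)\le f_i\le1/2$ and $\sum_if_i^2\le1+\ell/q\le2$. The arithmetic–geometric mean inequality gives
$$x^\top A_wx\ge\frac1q\sum_{|u_i|=\ell}d_i^2\ge\prod_{i\ge1}\zeta_i^{f_i}.$$
Let $\nu=3nf_i/4$. Using $(\log\Gamma)'(a)\ge\log(a-1)$, we obtain
$$\mathbb E[\zeta_i^{-\nu}\mid\text{past}]\le\Big(\frac n2\Big)^\nu\frac{\Gamma(\frac{n-i}2-\nu)}{\Gamma(\frac{n-i}2)}\le\Big(\frac n{n-i-2\nu-2}\Big)^\nu\le\big(1-\tfrac74f_i\big)^{-\nu}\le e^{4nf_i^2}.$$
Hence $\mathbb E(x^\top A_wx)^{-3n/4}\le e^{8n}$, and for $\omega>0$,
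$$\mathbb P(x^\top A_wx\le4\omega^2)\le e^{8n}(2\omega)^{3n/2}.$$

Take $\omega=n^{-c}$ with $c>0$ fixed. The sphere has an $\omega^{5/4}$-net of size at most $(3\omega^{-5/4})^n$. Outside an event of probability $(C\omega^{1/4})^n$, we have $\|A_w^{1/2}x\|\ge2\omega$ on this net. By (12), $\|A_w^{1/2}\|\le\omega^{-1/4}$ with probability tending to one, uniformly in $w$. Together these bounds give $A_w\succeq\omega^2I$.

By Markov's inequality, with probability tending to one this holds for at least half of all words $w$. Then $H_\ell\succeq\frac12n^{-2c}I$. ∎

## 6 Proofs for the main results

### 6.1 Proof of Theorem 1

The variable $\chi=\frac n2\sum_a\|G_a\|_F^2$ has a gamma law with shape $d=Kn^2/2$. It is independent of the direction of the pool in $\mathbb R^{Kn^2}$. Condition on that direction and on the auxiliary randomness. By homogeneity, either $F=0$ or $\log F=\frac N2\log\chi+\text{const}$.

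The event in question thus confines $\log\chi$ to an interval of length $4\Delta/N$. By Stirling's inequality, the density of $\log\chi$ satisfies
$$\frac{e^{dy-e^y}}{\Gamma(d)}\le\frac{(d/e)^d}{\Gamma(d)}\le\sqrt{\frac d{2\pi}}=\frac{n\sqrt K}{2\sqrt\pi}.$$
Multiplying by $4\Delta/N$ proves the bound. ∎

### 6.2 Proof of Theorem 2

We first bound the cancellation caused by the signs.

**Lemma 15.** *If at least $r$ of the fixed vectors $v_i$ have norm at least $y>0$, then for $z>0$,*
$$\mathbf P\Big(\Big\|\sum_i\sigma_iv_i\Big\|\le z\Big)\le\frac{C(1+z/y)}{\sqrt r}.$$

*Proof.* Write $S=\sum_i\sigma_iv_i$, and let $g$ be an independent standard Gaussian vector. Call $g$ good if at least $r/2$ of the numbers $|\langle g,v_i\rangle|$ are at least $y/10$. By Markov's inequality, this has probability at least $0.84$. Given the signs, $|\langle g,S\rangle|\le\|S\|$ has probability at least $0.68$. Therefore
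$$\mathbf P(\|S\|\le z)\le2\sup_{g\text{ good}}\mathbf P(|\langle g,S\rangle|\le z).$$
By Erdős (1945), a random signed sum with at least $k$ real coefficients of modulus at least $b$ lies in a given open interval of length $2b$ with probability at most $k^{-1/2}$. Cover $[-z,z]$ by such intervals with $b=y/10$. ∎

The limit law of $\xi$ is in Lemma 8. For (i) and (ii), fix a pool as in Lemma 9. Put $v_i=\rho^{-N/2}G_{w_i}\theta$ and $Y_i=\|v_i\|^2$. Under $\mathbf P$, these are independent copies of the variables in Proposition 12, and
$$e^{-t\xi}\|X\theta\|^2=\frac1m\Big\|\sum_i\sigma_iv_i\Big\|^2=:\mathcal Z.$$

**Part (i).** For some $c\in(0,1)$, eventually $t\le(1-c)\log m$. Set $s=1+c$. For $1\le s\le2$, the $s$th absolute moment of a sum of independent centered variables is at most twice the sum of their $s$th absolute moments (von Bahr and Esseen, 1965). Hence
$$\mathbf E\Big|\frac1m\sum_iY_i-\mathbf EY\Big|^s\le Cm^{-c}\,\mathbf EY^s\le Cm^{-c^3+C\delta}\to0.$$
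The off-diagonal part of $\mathcal Z$ has second moment at most $2\operatorname{Tr}[(\mathbf Evv^\top)^2]$, which tends to zero by Proposition 12(iii). Since $\mathbf EY\to1$, we get $\mathcal Z\to1$ in probability.

**Part (ii).** Set
$$s_*=\min\Big\{1,\sqrt{\frac{\log m}t}\Big\},\qquad\kappa=1+\delta t,\qquad\alpha=\sqrt{\kappa/t},\qquad\Delta=\alpha t.$$
Then $2Z=-(1-s_*)^2t+O(1/n)$ and $\max\{\sqrt t,\delta t\}\le\Delta\le\sqrt t+n^{-1/5}t$. We must show that
$$\log\mathcal Z=-(1-s_*)^2t+O_{\mathbb P}(\Delta).$$

For the upper bound, the mean of $\mathcal Z$ over the signs is $\frac1m\sum_iY_i$. Also $\mathbf E(\sum_iY_i)^{s_*}\le m\mathbf EY^{s_*}$. Markov's inequality and Proposition 12(i) give
$$\log\mathcal Z\le\Big(\frac1{s_*}-1\Big)\log m+(s_*-1)t+O_{\mathbb P}\Big(\delta t+\frac1{s_*}\Big).$$
The first two terms sum to $-(1-s_*)^2t$, and $1/s_*\le\sqrt t$.

For the lower bound, choose $C_0$ so that the error in Proposition 12(i) is at most $C_0\kappa$. Let $C_1=2C_0+3$, and fix a large $b$. We will find $r\ge e^{b^2}/4$ and $y>0$ with
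$$\log(ry^2/m)\ge-(1-s_*)^2t-O_b(\Delta),\tag{13}$$
such that at least $r$ of the $Y_i$ are at least $y^2$, with probability $1-O(b^{-2})-o(1)$. Lemma 15 with $z=y\sqrt r/b$ then gives the lower bound with probability $1-O(1/b)-o(1)$, which suffices.

*Case 1: $s_*\le(C_1+b+1)\alpha$.* Take $r=m/2$ and $y^2=e^{-t-2b\Delta}$. Proposition 12(ii) and Markov's inequality give the required count. Since $s_*t=O_b(\Delta)$, (13) holds.

*Case 2: $s_*>(C_1+b+1)\alpha$.* Put $s=s_*-(C_1+b)\alpha$, so that $s\pm\alpha\in[0,1]$. Tilt $\mathbf P$ by the density $Y^s/\mathbf EY^s$. Under the tilted law, Proposition 12(i) bounds the means of
$$\exp\big(\pm\alpha(\log Y-(2s-1)t)\big)$$
by $e^{(1+2C_0)\kappa}$. Since $\alpha\Delta=\kappa\ge1$, the event
$$\mathcal I=\{|\log Y-(2s-1)t|\le C_1\Delta\}$$
has tilted probability at least $1-2e^{-2\kappa}\ge\frac12$. Undoing the tilt gives
$$\mathbf P(\mathcal I)\ge\tfrac12e^{-s^2t-C_0\kappa-C_1s\Delta}\ge\tfrac12e^{-(s_*-b\alpha)^2t}\ge\tfrac12e^{b^2-s_*^2t}.$$
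Take $r=\frac14me^{b^2-s_*^2t}$ and $\log y^2=(2s-1)t-C_1\Delta$. Then $r\ge e^{b^2}/4$, and (13) holds. The number of indices with $Y_i\ge y^2$ is binomial with mean at least $2r$. By Chebyshev's inequality, it is at least $r$ with probability at least $1-2/r$.

**Part (iii).** We use the argument of Hanin and Paouris (2021, Proposition 8.1). The law of $X$ is invariant under orthogonal conjugation, so we may take $\theta$ uniform on the sphere and independent of $X$. If $e$ is a top right singular vector of $X$, then $\|X\theta\|\ge s_1(X)|\langle e,\theta\rangle|$. Thus $\mathbb P(s_1(X)>b\sqrt n\,\|X\theta\|)\le C/b$. ∎

### 6.3 Proof of Corollary 3

Theorem 2 gives $t\xi=O_{\mathbb P}(t/\sqrt K)$. This proves sufficiency in (i) and (iii). In (ii), we have $t=\Theta(\log m)$. The terms $t/\sqrt K$, $\sqrt t$ and $n^{-1/5}t$ are then all $O(t^{3/4})$ under the stated conditions. In (iv), the error in Theorem 2(ii) is $o_{\mathbb P}(t/\sqrt K)$.

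For necessity, pass to a subsequence on which $K=O(1)$, $K=o(\sqrt t)$ or $K=O(t^2)$, respectively. Apply Theorem 1 with $\Delta=ct$, $\Delta=bt^{3/4}$ or $\Delta=c$, where $c$ is a small constant and $b$ is arbitrary. In each case the probability is eventually at most $1/2$, which contradicts the claimed approximation. ∎

### 6.4 Proof of Theorem 4

Fix a pool as in Lemma 9. We have
$$\max_i\|G_we_i\|\le\|G_w\|\le\sqrt n\max_i\|G_we_i\|,$$
and $M_N$ is within a factor $n^\epsilon$ of $\rho^{-N}\|G_wx\|^2$. Iterate (10) from each $x=e_i$ and let $N\to\infty$. This gives the formula for $\Lambda(s)$.

Jensen's inequality gives $2s\lambda\le\Lambda(s)$. Letting $s\downarrow0$ yields $2n\lambda\le\xi-1+O(n^{-2/5})$. For the reverse inequality, (8) with $s=0$ gives
$$\mathbf E\log(M_{j+1}/M_j)=-1/n+O(n^{-7/5})\qquad(j\ge J).$$
Sum over $j$ and use $\|G_w\|\ge\|G_w\theta\|$. ∎
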